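# If MaxEnt RL Is Nearly the Answer, How Different Can the Question Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy reinforcement learning (MaxEnt RL) is often justified by its robustness. Eysenbach and Levine (2019) proved that it is optimal against one particular adversary who perturbs the reward. We extend their theorem to a characterization that covers every additive reward adversary, for both exact and approximate optimality. If MaxEnt RL with temperature $\alpha$ and horizon $T$ is $\epsilon$-optimal against an adversary for all nominal rewards, then the difference between the MaxEnt and robust objectives is constant up to $3.14\ldots\times\sqrt{2\alpha T\epsilon}$, plus $\epsilon$ times an iterated logarithm, plus $3\epsilon$. The bound holds in every finite MDP, and we construct adversaries that attain it up to $O(\epsilon)$. Letting $\epsilon\to0$ classifies the adversaries that MaxEnt RL handles exactly. We also study norm-bounded adversaries. With many actions, no fixed temperature beats standard RL in the worst case. With deterministic dynamics and $N$ trajectories, a tuned temperature is within a factor $(1+o(1))\log N/\log\log N$ of optimal for every symmetric norm, and this factor is sharp.

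## 1 Introduction

MaxEnt RL adds an entropy bonus to the expected return, and so it learns policies that hedge across actions. Building on Grünwald and Dawid (2004), Eysenbach and Levine (2019, Theorem 5.2) identified something that these policies hedge against. The MaxEnt objective for a reward $r$ equals the worst-case return over the rewards $r-\log q$, where $q$ ranges over policies.

This adversary was built from the entropy. A practitioner usually starts from some other model of reward error, and needs only the *policy* returned by MaxEnt RL to be *nearly* optimal for it. That requirement is much weaker than equality of objectives, so it might hold for many more adversaries. This paper asks: *against which adversaries is the MaxEnt policy nearly optimal?*

Our main result, Theorem 4.2, answers this with matching upper and lower bounds. Near-optimality of the policy forces near-equality of the objectives, and we determine the worst-case error through its second term, with exact constants. We do not assume that the adversary's set is convex, bounded or rectangular (a product over states).

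We then classify the games that MaxEnt RL solves exactly, and derive a necessary condition for adversaries that also change the dynamics. Finally, we determine how much tuning the temperature helps against norm-bounded reward errors.

## 2 Preliminaries

We consider a finite MDP with horizon $T$, action set $\mathcal A$ and dynamics $P(s'\mid s,a)$. The time step is part of the state, and unreachable states are removed. Let $\Pi$ be the set of Markov policies, and $\Pi_+$ the subset that gives every action positive probability. Because $\pi$ denotes a policy, **we write $\varpi=3.14159\ldots$ for the circle constant.** Define

$$\langle\pi,r\rangle=\mathbb E_\pi\Big[\sum_{t=1}^T r(s_t,a_t)\Big],\qquad D(\pi'\|\pi)=\mathbb E_{\pi'}\Big[\sum_{t=1}^T \mathrm{KL}\big(\pi'(\cdot\mid s_t)\,\|\,\pi(\cdot\mid s_t)\big)\Big].$$

At temperature $\alpha>0$, the MaxEnt objective is

$$J(\pi,r)=\langle\pi,r\rangle+\alpha\mathcal H(\pi),\qquad \mathcal H(\pi)=\langle\pi,-\log\pi\rangle .$$

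We write $V(r)$ for its maximum over $\pi$. The following facts are standard (Ziebart, 2010).

**Lemma 2.1.** *The objective $J(\cdot,r)$ has a unique maximizer $\pi_r$, which lies in $\Pi_+$. For every policy $\pi$,*

$$\langle\pi,r\rangle=V(r)+\langle\pi,\alpha\log\pi_r\rangle,\qquad J(\pi,r)=V(r)-\alpha D(\pi\|\pi_r).\tag{1}$$

*Every $q\in\Pi_+$ equals $\pi_r$ for $r=\alpha\log q$.*

*Proof.* Set $v_r=0$ after step $T$, and define backwards

$$Q_r=r+Pv_r,\qquad v_r(s)=\alpha\log\sum_a e^{Q_r(s,a)/\alpha},\qquad \pi_r=e^{(Q_r-v_r)/\alpha}.$$

Then $r-\alpha\log\pi_r=v_r-Pv_r$, whose expected sum telescopes to $\mathbb E[v_r(s_1)]$ under every policy. This gives (1). If $D(\pi\|\pi_r)=0$, then $\pi=\pi_r$ by induction on the time step. The last claim follows from $J(\pi,\alpha\log q)=-\alpha D(\pi\|q)$. ∎

Three lines of earlier work bear on our question, and each leaves part of it open.

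**Reward robustness:** The theorem of Eysenbach and Levine (2019) has been extended to other regularizers (Husain et al., 2021; Derman et al., 2021; Brekelmans et al., 2022), to policy-dependent sets (Eysenbach and Levine, 2022) and to state entropy (Ashlag et al., 2025). These results pair a regularizer with an adversary that reproduces it. They do not say how far an adversary can be from the matching one while the regularized policy stays nearly optimal.

**Dynamics robustness:** Eysenbach and Levine (2022) show that MaxEnt RL on a transformed reward maximizes a lower bound on a dynamics-robust objective. They leave open whether MaxEnt RL is robust to more conventional uncertainty sets. Ashlag et al. (2025) show that no nonzero reward-independent regularizer reproduces a dynamics-robust objective. Their result concerns objective values, whereas ours concern optimal policies.

**Convex analysis and thermodynamics:** A closed proper convex function is determined up to a constant by its subgradients (Rockafellar, 1966). This principle underlies revenue equivalence in mechanism design (Frongillo and Kash, 2012), and the case $\epsilon=0$ of our theorem is an instance of it. Our chains of policies, and our construction of an adversary from shortest chains, adapt Rockafellar's cyclic monotonicity argument.

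In finite-time thermodynamics, a $k$-step chain along a path of Fisher–Rao length $L$ is known to accumulate divergence about $L^2/(2k)$ at best, as $k\to\infty$ (Nulton et al., 1985; Crooks, 2007; see Ansbacher et al., 2026, for finite protocols). This predicts our leading term. We need estimates that are uniform in the endpoints, and that is where the iterated logarithm appears.

## 3 What Does It Mean for MaxEnt RL to Solve a Game?

Being optimal for a single task says little, since by Lemma 2.1 every policy with full support is a MaxEnt policy. A claim of robustness should instead fix a model of reward error and hold whatever the nominal reward turns out to be.

**Definition 3.1.** An *adversary* is a nonempty set $U$ of real functions $u(s,a)$ with $\inf_{u\in U}\langle\pi,u\rangle>-\infty$ for every $\pi$. Its robust objective, and the *regret* of MaxEnt RL against it, are

$$J_U(\pi,r)=\inf_{u\in U}\langle\pi,r+u\rangle,\qquad \mathrm{Reg}(U)=\sup_r\ \sup_{\pi'\in\Pi}\ \big[J_U(\pi',r)-J_U(\pi_r,r)\big].$$

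Its *gap* is $G(\pi)=J(\pi,r)-J_U(\pi,r)$, which does not depend on $r$.

In this language, Eysenbach and Levine (2019) prove that

$$U_0=\{-\alpha\log q: q\in\Pi_+\}$$

has $G\equiv0$, and hence has zero regret.

A constant gap is harmless, so what matters is how much $G$ varies. Small regret directly limits this variation only between nearby policies. To compare two distant policies, we pass through intermediate ones. Each step costs $\epsilon$ plus a divergence, so there is a trade-off between taking few steps and taking short ones. The main theorem resolves this trade-off.

## 4 Maximum Entropy RL and Arbitrary Adversaries

We first compute the regret against any adversary. We then state the main theorem and draw its consequences.

### 4.1 Regret Against an Adversary

**Lemma 4.1.** *For every adversary $U$,*

$$\mathrm{Reg}(U)=\sup_{\pi\in\Pi_+,\ \pi'\in\Pi}\big[G(\pi)-G(\pi')-\alpha D(\pi'\|\pi)\big],\tag{2}$$

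$$G(\pi)=\sup_{u\in U}\big[V(-u)-\alpha D(\pi\|\pi_{-u})\big].\tag{3}$$

*Proof.* By (1),

$$J_U(\pi',r)-J_U(\pi_r,r)=G(\pi_r)-G(\pi')-\alpha D(\pi'\|\pi_r),$$

and $\pi_r$ ranges over all of $\Pi_+$. This proves (2). For (3), note that $G(\pi)=\sup_u J(\pi,-u)$ and apply (1). ∎

### 4.2 Which Games Does MaxEnt RL Nearly Solve?

Let $z_0=1$ and $z_{j+1}=e^{z_j}$. The iterated logarithm is $\log^*z=\min\{j\ge0:z\le z_j\}$. It is at most $4$ for $z\le10^{10^6}$. Define

$$B(\epsilon,M)=\varpi\sqrt{2\alpha T\epsilon}+\epsilon\,\log^*\!\Big(\frac{\epsilon M}{\alpha T}\Big).$$

**Theorem 4.2.** *Parts (a) and (b) hold for every MDP and every adversary $U$.*

*(a) $\mathrm{Reg}(U)\le\sup G-\inf G$.*

*(b) Let $\epsilon>0$ and $M>1$. If $\mathrm{Reg}(U)\le\epsilon$, then for all $\pi\in\Pi_+$ and $\pi'\in\Pi$ with $\pi'(a\mid s)\le M\pi(a\mid s)$ everywhere,*

$$G(\pi)-G(\pi')\le B(\epsilon,M)+3\epsilon .$$

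*(c) There is an absolute constant $C$ such that the following holds for all $T$, $\alpha$, $0<\epsilon\le\alpha T$ and $M>\alpha T/\epsilon$. Some two-action MDP has a rectangular adversary with $\mathrm{Reg}(U)\le\epsilon$, and policies as in (b), for which*

$$G(\pi)-G(\pi')\ge B(\epsilon,M)-C\epsilon .$$

Part (a) follows at once from (2). Parts (b) and (c) are proved in Appendix A.

Part (b) recovers the identity of Eysenbach and Levine, approximately, from near-optimality alone. If $\mathrm{Reg}(U)\le\epsilon$, there is a constant $c$ such that

$$\Big|\,\langle\pi,r\rangle+\alpha\mathcal H(\pi)-\inf_{u\in U}\langle\pi,r+u\rangle-c\,\Big|\le\tfrac12\big(B(\epsilon,M)+3\epsilon\big)$$

for every reward and every policy whose probabilities are at least $1/M$. The entropy bonus can vary by $\alpha T\log|\mathcal A|$, yet the size of the state and action spaces affects the error only through $M$, inside an iterated logarithm. By part (c), the dependence on $M$ cannot be removed.

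The proofs of (2), (a) and (b) use only that $G$ is finite and independent of $r$. They therefore also cover adversaries that pay a penalty for their perturbation, and policy-dependent sets such as the reward sets of Eysenbach and Levine (2022).

### 4.3 Games That MaxEnt RL Solves Exactly

**Corollary 4.3.** *For every adversary $U$, the following are equivalent.*

1. *For every $r$, the MaxEnt policy $\pi_r$ maximizes $J_U(\cdot,r)$.*
2. *The gap $G$ is constant.*
3. *There is a constant $c$ such that $V(-u)\le c$ for all $u\in U$, and for each $q\in\Pi_+$ there are $u_n\in U$ with $\langle\pi,u_n\rangle\to\langle\pi,-\alpha\log q\rangle-c$ for all $\pi$.*

*Proof.* (1 ⇒ 2) Let $\epsilon\to0$ in Theorem 4.2(b). This gives $G(\pi)\le G(\pi')$ for all $\pi\in\Pi_+$ and $\pi'\in\Pi$. So $G$ equals some $c$ on $\Pi_+$ and is at least $c$ elsewhere. By (3), $V(-u)\le G(\pi_{-u})=c$ for all $u\in U$. Applying (3) again gives $G\le c$ everywhere.

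(2 ⇒ 1) This is Theorem 4.2(a).

(2 ⇒ 3) If $G\equiv c$, then $V(-u)\le c$ as above. Given $q$, choose $u_n$ approaching the supremum in (3) at $\pi=q$. Then $V(-u_n)\to c$ and $D(q\|\pi_{-u_n})\to0$. Since $q$ visits every state, Pinsker's inequality gives $\pi_{-u_n}\to q$. Now apply the first identity in (1) to $-u_n$.

(3 ⇒ 2) The first condition and (3) give $G\le c$. The second gives $G(\pi)\ge c-\alpha D(\pi\|q)$ for every $q\in\Pi_+$. Let $q\to\pi$. ∎

Thus $U_0$ is the minimal adversary, up to limits and to reward changes that shift all expected returns equally. The only freedom is to add perturbations that satisfy $V(-u)\le c$. This is a conjugate constraint of the kind studied by Husain et al. (2021) and Brekelmans et al. (2022).

### 4.4 Adversaries That Also Change the Dynamics

Suppose that at each state $s$ the adversary chooses a reward perturbation and a transition law, $(u,\tilde P)\in\mathcal U_s$, where $\mathcal U_s$ does not depend on $r$. For an action distribution $x$ and a function $w$ on the states of the next time step, let

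$$\sigma_s(x,w)=\inf_{(u,\tilde P)\in\mathcal U_s}\sum_a x(a)\big[u(a)+((\tilde P-P)w)(s,a)\big].$$

We assume this is finite. The robust Bellman equation, with $w_r=0$ after step $T$, is

$$w_r(s)=\sup_x\Big\{\sum_a x(a)\,(r+Pw_r)(s,a)+\sigma_s(x,w_r)\Big\}.\tag{4}$$

Write $H(x)$ for the Shannon entropy of $x$.

**Corollary 4.4.** *If $\pi_r(\cdot\mid s)$ attains the supremum in (4) for every $r$, then there are a vector $b_s$ and a function $c_s$ such that*

$$\sigma_s(x,w)=\alpha H(x)+x\cdot b_s+c_s(w)\qquad\text{for all }x,w.$$

*Proof.* Let $v_0$ and $w_0$ be the soft and robust values for the zero reward, and put $b_s=(P(v_0-w_0))(s,\cdot)$. Fix $w$. Let $r$ be arbitrary at $s$, equal to $w(s')-w_0(s')$ for every action at each state $s'$ of the next time step, and zero elsewhere. At the next time step we then have $w_r=w$ and $v_r=w+v_0-w_0$.

The objective in (4) becomes $x\cdot(Q_r(s,\cdot)-b_s)+\sigma_s(x,w)$, and $Q_r(s,\cdot)$ ranges over all vectors. So the one-step adversary $\{u+(\tilde P-P)w-b_s\}$ has zero regret. By Corollary 4.3, its gap is constant in $x$. ∎

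In particular, $\sigma_s(x,w)-\sigma_s(x,0)$ cannot depend on $x$. Suppose that rewards and transitions are perturbed separately, with transitions in balls $\mathrm{KL}(\tilde P(\cdot\mid s,a)\|P(\cdot\mid s,a))\le\rho$, where $\rho>0$. The condition fails at any state with one deterministic and one stochastic action, because only the stochastic action can be perturbed. No choice of the reward set repairs this.

### 4.5 A Simple Example

Take a 2-armed bandit with $\alpha=1$, and add a bonus $b>0$ on the first arm to every element of $U_0$. Then $G(\pi)=-b\,\pi(1)$, so the gap varies by $b$. By (2) and Pinsker's inequality,

$$\mathrm{Reg}(U)\le\max_d\,(bd-2d^2)=b^2/8 .$$

Regret at most $\epsilon$ is therefore compatible with a gap that varies by $2\sqrt{2\epsilon}$. Theorem 4.2 shows that a better-designed adversary raises the leading factor from $2$ to $\varpi$, and that no adversary raises it further.

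## 5 Maximum Entropy RL and Norm-Bounded Adversaries

Norm balls are a conventional model of reward error. For them, the robustness of MaxEnt RL depends on whether the temperature may be chosen after seeing the reward. Both results in this section are proved in Appendix B.

### 5.1 A Fixed Temperature

Let $U=\{u:\|u(s,\cdot)\|_p\le\rho\text{ for all }s\}$, with $1\le p<\infty$. The robust return of any policy is between its nominal return minus $\rho T$ and its nominal return. So standard RL has regret at most $\rho T$.

**Lemma 5.1.** *In every MDP, $\inf_{\alpha>0}\mathrm{Reg}(U)\ge(1-o(1))\rho T$ as $|\mathcal A|\to\infty$. The $o(1)$ term depends only on $|\mathcal A|$ and $p$.*

### 5.2 A Tuned Temperature

Now assume that the initial state and the dynamics are deterministic. There are $N=|\mathcal A|^T$ trajectories, with returns $R\in\mathbb R^N$. The telescoping in Lemma 2.1 shows that MaxEnt RL samples them from $y_\alpha\propto e^{R/\alpha}$.

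Let the adversary add to $R$ any vector in the unit ball of a *symmetric* norm, meaning one that is invariant under permutations and sign changes. This includes $\ell_p$ and Orlicz balls of every radius. The *shortfall* of a distribution $x$ over trajectories is

$$L(x)=\max_i R_i-\inf_{\|u\|\le1}x\cdot(R+u).$$

**Theorem 5.2.** *As $N\to\infty$, uniformly over returns and symmetric norms,*

$$\inf_{\alpha>0}L(y_\alpha)\le(1+o(1))\frac{\log N}{\log\log N}\,\min_x L(x).$$

*The factor is sharp, including its leading constant, already for bandits and $\ell_1$ balls.*

The proof compares $y_\alpha$ with the uniform distribution on the best trajectories, which is the quantilizer of Taylor (2016). Kwa et al. (2024) showed that KL regularization can fail under heavy-tailed reward error. Theorem 5.2 bounds the loss when the error is norm-bounded and the temperature is tuned.

## 6 Discussion

The adversary of Eysenbach and Levine (2019) is essentially the only additive reward adversary against which MaxEnt RL is always optimal. This uniqueness is stable, and Theorem 4.2 gives the worst-case stability bound up to $O(\epsilon)$. For norm-bounded errors, Section 5 shows that worst-case guarantees depend on tuning the temperature to the task.

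Our results have limits. Theorem 4.2 does not cover perturbation sets that depend on the nominal reward. Corollary 4.4 gives only a necessary condition, and only for rectangular sets. Theorem 5.2 assumes deterministic dynamics. We leave these extensions open.

## A Maximum Entropy RL and Arbitrary Adversaries

### A.1 Proof of Theorem 4.2

Both bounds reduce to one problem about Bernoulli distributions. Write $\mathrm{kl}(y\|x)$ for the KL divergence between Bernoulli distributions with means $y$ and $x$, and fix $\eta>0$. A *chain* is a sequence $x_0,\dots,x_k$ in $[0,1]$, with $k\ge0$ and $x_0,\dots,x_{k-1}\in(0,1)$. Its *cost* is

$$\sum_{i=1}^k\big[\mathrm{kl}(x_i\|x_{i-1})+\eta\big].$$

Fix $\delta\in(0,1)$, and let $\ell(x)$ be the infimum of the costs of chains from $\delta$ to $x$.

**Lemma A.1.** $\ \ell(1)\le\varpi\sqrt{2\eta}+\eta\log^*(\eta/\delta)+3\eta$.

**Lemma A.2.** *If $\delta\le\eta\le1$, then $\ell(1)\ge\varpi\sqrt{2\eta}+\eta\log^*(\eta/\delta)-C'\eta$, for an absolute constant $C'$.*

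We prove these lemmas below. To deduce the theorem, take $\eta=\epsilon/(\alpha T)$ and $\delta=1/M$.

*Proof of part (b).* Since $\delta\pi'\le\pi$, the function $\nu=(\pi-\delta\pi')/(1-\delta)$ is a policy. Define $\mu_x=x\pi'+(1-x)\nu$, state by state. Then $\mu_\delta=\pi$ and $\mu_1=\pi'$. For $0<x<1$, the policy $\mu_x$ has the same support as $\pi$, so it lies in $\Pi_+$.

At each state, $\mu_x(\cdot\mid s)$ is the output of a fixed channel applied to a Bernoulli($x$) variable. The data processing inequality gives $D(\mu_y\|\mu_x)\le T\,\mathrm{kl}(y\|x)$. By (2),

$$G(\mu_x)-G(\mu_y)\le\alpha T\,[\mathrm{kl}(y\|x)+\eta].$$

Summing along chains gives $G(\pi)-G(\pi')\le\alpha T\,\ell(1)$. Now apply Lemma A.1. ∎

*Proof of part (c).* Take the MDP with one state per time step and two actions. At each step, the adversary separately chooses some $x\in(0,1)$ and adds

$$\alpha\big(\ell(x)-\log x,\ \ \ell(x)-\log(1-x)\big)$$

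to the two rewards. These perturbations are nonnegative, so Definition 3.1 applies. A policy that takes the first action with probability $y_t$ at step $t$ has gap $\alpha\sum_t g(y_t)$, where

$$g(y)=-\inf_{x\in(0,1)}\big[\ell(x)+\mathrm{kl}(y\|x)\big].$$

Appending one step to a chain shows that $g(y)\le\eta-\ell(y)$ for all $y$. By definition, $-g(y)\le\ell(x)+\mathrm{kl}(y\|x)$ for all $x\in(0,1)$. Adding the first inequality at $x$ to the second gives

$$g(x)-g(y)\le\eta+\mathrm{kl}(y\|x).$$

In this MDP, $D$ is the sum of the divergences at the $T$ steps. So (2) gives $\mathrm{Reg}(U)\le\alpha T\eta=\epsilon$.

Let $\pi$ have $y_t\equiv\delta$ and let $\pi'$ have $y_t\equiv1$, so that $\pi'\le M\pi$. Since $g(\delta)=0$ and $g(1)\le\eta-\ell(1)$,

$$G(\pi)-G(\pi')\ge\alpha T\,\ell(1)-\epsilon .$$

Now apply Lemma A.2. ∎

### A.2 Constructing a Cheap Chain

For $0<x\le y\le1$ we use two elementary facts:

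$$\mathrm{kl}(y\|x)=\int_x^y\frac{y-z}{z(1-z)}\,dz,\qquad y\log\frac yx-y\le\mathrm{kl}(y\|x)\le y\log\frac yx.\tag{5}$$

The integral shows that shrinking the interval $[x,y]$ cannot increase the divergence. It also shows that splitting the interval in two cannot increase the total divergence.

*Proof of Lemma A.1.* The chain has two parts. One escapes from the boundary, and the other takes equal steps in the angle $\arcsin\sqrt x$. We build the latter first.

**Equal angles.** Let $n=\lceil\varpi/\sqrt{2\eta}\,\rceil$ and $\Delta=\varpi/(2n)$, so that $\Delta^2\le\eta/2$. Put $x_i=\sin^2((i-\frac12)\Delta)$ for $1\le i\le n$. Note that $x_1\le\eta/8$.

Since $x_{n+1-i}=1-x_i$, the sums $\sum_i\mathrm{kl}(x_{i+1}\|x_i)$ and $\sum_i\mathrm{kl}(x_i\|x_{i+1})$ are equal. With $t_i=\sin\Delta/\sin(2i\Delta)$, the angle addition formulas give

$$\mathrm{kl}(x_{i+1}\|x_i)+\mathrm{kl}(x_i\|x_{i+1})=(x_{i+1}-x_i)\log\frac{x_{i+1}(1-x_i)}{x_i(1-x_{i+1})}=4\sin^2\!\Delta\;\frac{\operatorname{artanh}t_i}{t_i}.$$

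The bound $\sin(i\varpi/n)\ge2\min(i,n-i)/n$ gives $t_i\le\varpi/(4\min(i,n-i))$. Hence $\sum_i t_i^2\le\varpi^4/48<2.1$. For $0<t\le\varpi/4$,

$$\frac{\operatorname{artanh}t}{t}\le1+\frac{t^2}{3(1-t^2)}\le1+t^2.$$

The divergences from $x_1$ to $x_n$ therefore sum to at most $2\Delta^2(n+1.1)$. The last step, from $x_n$ to $1$, has divergence

$$-\log\cos^2(\Delta/2)\le\tan^2(\Delta/2)\le\Delta^2/2,$$

because $\Delta/2\le\varpi/4$. So these $n$ steps cost at most

$$\frac{\varpi^2}{2n}+2.7\Delta^2+n\eta\le\varpi\sqrt{2\eta}+2.35\eta .$$

**Escaping the boundary.** Let $m=\log^*(\eta/\delta)$ and $y_j=\eta/(2^{j+3}z_j)$. Then $y_m\le\delta$ and $y_0\ge x_1$. Moreover,

$$y_j\log\frac{y_j}{y_{j+1}}=y_j(\log2+z_j-\log z_j)\le2z_jy_j=\eta\,2^{-j-2}.$$

Replacing each $y_j$ by $\min(y_j,x_1)$ cannot increase the left side. By (5), the resulting $m$ steps, taken in increasing order, cost at most $m\eta+\eta/2$. They start at or below $\delta$ and end at $x_1$.

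Concatenate the two parts and replace each point $x$ by $\max(x,\delta)$. This increases no divergence, and gives a chain from $\delta$ to $1$ of cost at most $\varpi\sqrt{2\eta}+(m+3)\eta$. ∎

### A.3 No Chain Is Much Cheaper

*Proof of Lemma A.2.* All implied constants in this proof are absolute. Replacing each point of a chain by the running maximum, and deleting repetitions, does not increase its cost. So we may assume that the chain is increasing. Inserting a point adds at most $\eta$ to the cost. It therefore suffices to bound the cost separately on two non-overlapping intervals.

**From $\delta$ to $\eta$.** Call $\log^*(\eta/x)$ the *level* of $x$. Along this part of the chain, the level falls from $\log^*(\eta/\delta)$ to $0$. Put $d_n=(1+\log z_n)/z_n$, and note that $\sum_n d_n<\infty$.

We claim that a step from level $n+j$ to level $n$, with $j\ge1$, costs at least $\eta(j-d_n)$. This is clear for $j=1$. For $j\ge2$, the step covers the interval $[\eta/z_{n+j-1},\,\eta/z_n]$. By (5) and $z_{i+1}\ge2z_i$, its divergence is at least

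$$\frac{\eta}{z_n}\big(z_{n+j-2}-\log z_n-1\big)\ge\eta\,(j-1-d_n),$$

which proves the claim. Each level is entered at most once, so this part costs at least $\eta\log^*(\eta/\delta)-O(\eta)$.

**The middle.** Let $b=\sqrt{\eta/2}$, so that $\varpi\sqrt{2\eta}=2\varpi b$. If $20b\ge\varpi/4$, then $2\varpi b=O(\eta)$ and we are done. Otherwise, consider the points $\sin^2\phi$ with

$$\phi\in I=[20b,\ \varpi/2-20b].$$

These points all exceed $\eta$, and $\sin2\phi\ge20b$ on $I$. For a large absolute constant $C_0$, define

$$f(\phi)=4b+\tfrac43b^2\cot2\phi-\frac{C_0b^3}{\sin^22\phi}.$$

We claim that for all $\theta<\theta'$ in $I$,

$$\mathrm{kl}(\sin^2\theta'\,\|\sin^2\theta)+\eta\ \ge\ \int_\theta^{\theta'}f(\phi)\,d\phi.\tag{6}$$

Write $K$ for the divergence on the left, and let $\Delta=\theta'-\theta$.

Suppose first that $\Delta>5b$. The Bhattacharyya coefficient of the two Bernoulli distributions is $\cos\Delta$, so Jensen's inequality gives $K\ge-2\log\cos\Delta\ge\Delta^2\ge5b\Delta$. Since $f\le5b$ on $I$, (6) holds.

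Suppose next that $\Delta\le5b$. Put $S=\sin2\theta$ and $\kappa=\cot2\theta$. For $\phi\in[\theta,\theta']$ we have $|\sin2\phi-S|\le10b\le S/2$, and hence $\cot2\phi=\kappa+O(\Delta/S^2)$. Substituting $z=\sin^2\phi$ in (5) gives

$$K=2\sin^2\Delta+4\int_\theta^{\theta'}\cot(2\phi)\sin^2(\theta'-\phi)\,d\phi=2\Delta^2+\tfrac43\kappa\Delta^3+O(\Delta^4/S^2).$$

Since $\eta=2b^2$, we can rearrange this as

$$K+\eta=4b\Delta+\tfrac43\kappa b^2\Delta+\Big[2(\Delta-b)^2+\tfrac43\kappa\Delta(\Delta+b)(\Delta-b)\Big]+O(b^3\Delta/S^2).$$

Completing the square shows that the bracket is at least $-\frac29\kappa^2\Delta^2(\Delta+b)^2$, which is $-O(b^3\Delta/S^2)$. We also have

$$\kappa b^2\Delta=b^2\int_\theta^{\theta'}\cot2\phi\,d\phi+O(b^3\Delta/S^2),\qquad \frac{\Delta}{S^2}\le\frac94\int_\theta^{\theta'}\frac{d\phi}{\sin^22\phi}.$$

So (6) holds once $C_0$ is large enough.

Now sum (6) over the steps that cross $I$. The cotangent integrates to zero, because $I$ is symmetric about $\varpi/4$. The middle part therefore costs at least

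$$\int_I f=4b\Big(\frac\varpi2-40b\Big)-C_0b^3\cot(40b)\ge2\varpi b-O(b^2)=\varpi\sqrt{2\eta}-O(\eta).$$

Adding the two parts, and allowing $3\eta$ for the inserted endpoints, proves the lemma. ∎

## B Maximum Entropy RL and Norm-Bounded Adversaries

### B.1 Proof of Lemma 5.1

Let $A=|\mathcal A|$ and $k=\lceil\log A\rceil$, and let $p'$ be the exponent conjugate to $p$. A policy that uses the same action distribution $x$ at every state has gap $T(\alpha H(x)+\rho\|x\|_{p'})$.

Let $e_j$ be the uniform distribution on the first $j$ actions. Taking $\pi'=e_k$ in (2) gives, for every $x$ with full support,

$$\mathrm{Reg}(U)/T\ge\alpha H(x)+\rho\|x\|_{p'}-\alpha\log k-\rho k^{-1/p}-\alpha\,\mathrm{KL}(e_k\|x).$$

If $\alpha\ge3\rho/\log A$, take $x=\frac12e_k+\frac12e_A$. Then $H(x)\ge\frac12\log A$ and $\mathrm{KL}(e_k\|x)\le\log2$. The right side is at least $(\frac32-o(1))\rho$.

If $\alpha<3\rho/\log A$, take $x=(1-\frac2k)e_1+\frac1ke_k+\frac1ke_A$. Then $\|x\|_{p'}\ge1-2/k$ and $\mathrm{KL}(e_k\|x)\le\log k$. The right side is at least

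$$\rho\big(1-2/k-k^{-1/p}\big)-2\alpha\log k=(1-o(1))\rho.\qquad∎$$

### B.2 Proof of Theorem 5.2

Put $d_i=\max_jR_j-R_i$ and $\Lambda=\log N$. Then $L(x)=x\cdot d+\|x\|_*$, and the dual norm $\|\cdot\|_*$ is also symmetric.

We use the dominance theorem of Fan (1951). It states that if $x,y\ge0$ and, for every $j$, the $j$ largest entries of $y$ sum to at most the $j$ largest entries of $x$, then $y$ is no larger than $x$ in any symmetric norm.

**Upper bound.** Fix a distribution $x$, and numbers $m>x\cdot d$ and $t>0$. Set $\alpha=m/t$. Let $k\ge1$ be the number of indices with $d_i\le(1+1/t)m$. By Markov's inequality, $x$ gives these indices mass at least $1/(t+1)$. So its $j$ largest entries sum to at least $\min(1,j/k)/(t+1)$.

The normalizer $Z=\sum_ie^{-d_i/\alpha}$ is at least $ke^{-(t+1)}$. So the $j$ largest entries of $y_\alpha$ sum to at most $e^{t+1}\min(1,j/k)$. Fan's theorem gives

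$$\|y_\alpha\|_*\le(t+1)e^{t+1}\|x\|_*.$$

Since $Z\ge1$, we also have $y_\alpha\cdot d=\alpha(H(y_\alpha)-\log Z)\le m\Lambda/t$. Letting $m\downarrow x\cdot d$ gives

$$\inf_\alpha L(y_\alpha)\le\max\big\{\Lambda/t,\ (t+1)e^{t+1}\big\}\,L(x).$$

For $t=\log\Lambda-3\log\log\Lambda$, the maximum is $(1+o(1))\Lambda/\log\Lambda$.

**Lower bound.** Fix $\gamma\in(0,1)$, and put $k=\lceil\Lambda\log\Lambda\rceil$ and $h=(1-\gamma)\Lambda/\log\Lambda$. Consider a bandit with one arm at $d_i=0$, with $k$ arms at $d_i=1$, and with all other arms at $d_i=h$. Use the $\ell_1$ ball of radius $\Lambda$, so that $\|x\|_*=\Lambda\|x\|_\infty$. The uniform distribution on the $k$ middle arms has shortfall $1+o(1)$.

If $1/\alpha\le(1+\gamma)\log\Lambda$, the last group has unnormalized weight at least $N^{\gamma^2}/2$ for large $N$. The other arms have total weight at most $k+1$. Hence $L(y_\alpha)\ge(1-o(1))h$.

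Otherwise, the middle group has probability at most $k\Lambda^{-1-\gamma}=o(1)$. Let $a$ be the probability of the best arm. Since $\Lambda\ge h$,

$$L(y_\alpha)\ge\Lambda a+h\,(1-a-o(1))\ge(1-o(1))h.$$

So at every temperature the ratio is at least $(1-\gamma-o(1))\Lambda/\log\Lambda$. Since $\gamma$ is arbitrary, the factor is sharp. ∎
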